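\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\WW}{\mathbb W}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\mC}{\mathcal C}
\newcommand{\mM}{\mathcal M}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\title{Learning interacting particle systems:\\
a sharp threshold for detecting the interaction\\ in the Keller--Segel model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ Brownian particles in the plane with attractive or repulsive Newtonian interaction of any strength and without cut-off, for as long as the mean-field density stays bounded. Only $K\le N/\log^6N$ particles are tracked, over $M$ time steps. Let $\Lambda=K^2N^{-2}\min\{N,\log M\}$. We prove that the total variation distance between the data and $K$ independent mean-field trajectories tends to $0$ if and only if $\Lambda\to0$, and to $1$ if and only if $\Lambda\to\infty$. In the latter case we estimate the interaction strength, in the presence of an unknown external field, with error $\Lambda^{-1/2}$. This rate is optimal when $\log M\le N$. For continuous observation the threshold is $K\asymp\sqrt N$, and there we compute the limiting distance and the limiting probability that two tracked particles collide.
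\end{abstract}
{\small{\bf Keywords:} Partial observation, Keller--Segel particle system, collisions, propagation of chaos on path space, minimax rate, discrete observation.}

\section{Introduction}
Experiments on swarms or cell populations usually follow a small fraction of the individuals. It is then convenient to treat the recorded trajectories as independent samples of the mean-field dynamics. One would like to know when this is legitimate. Conversely, one would like to know how much data is needed to tell agents that attract one another from agents that merely follow a common signal.

Huang, Liu and Lu \cite{HLL} estimated the diffusion parameter of a Newtonian particle system from $K$ of its $N$ trajectories. They asked how much can be learned from a few agents, and how the singularity of the force affects the answer. They had to cut off the force, because the true particles collide. Here we treat both questions for the true system in the plane,
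\begin{equation}\label{sys}
dX_i^t=\Big(v_t(X_i^t)+\frac{\theta}{N}\sum_{j\ne i}F(X_i^t-X_j^t)\Big)dt+\sqrt{2\nu}\,dB_i^t,
\qquad F(x)=\frac{x}{2\pi|x|^2},
\end{equation}
where $i=1,\dots,N$, $\nu>0$, $\theta\in\RR$, and $v$ is an external field. The Keller--Segel model is the case $\theta<0$, $v=0$. The mean-field equation and the mean-field trajectories are
\begin{equation}\label{mf}
\partial_t\rho=\nu\Delta\rho-\nabla\cdot(\rho u),\qquad u=v+\theta F*\rho,\qquad
dY_i^t=u_t(Y_i^t)\,dt+\sqrt{2\nu}\,dB_i^t,
\end{equation}
where the $Y_i$ are independent and $Y_i^t$ has density $\rho_t$. We assume the following throughout.
\begin{enumerate}[({A}1)]
\item The $X_i^0$ are i.i.d.\ with a bounded density $\rho_0$ of finite first moment, and \eqref{mf} has a solution $\rho\in L^\infty(0,T;L^1\cap L^\infty)$.
\item Uniformly in $t$, the Borel field $v_t$ is bounded, is log-Lipschitz, and has gradient bounded in $L^2$. The field $F*\rho_t$ has these properties, and hence so does $u_t$.
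\item $X$ is an exchangeable weak solution of \eqref{sys} up to its first triple collision, and $\int_0^t|X_i^s-X_j^s|^{-1}ds<\infty$ for every earlier time $t$.
\end{enumerate}
For $v=0$, solutions as in (A3) exist by \cite[Theorem 7]{FJ} if $\theta<0$ and $N>\max\{2,|\theta|/(2\pi\nu)\}$, and by \cite{LY} if $\theta>0$. A bounded $v$ is added by Girsanov's theorem. We show below that a triple collision before time $T$ has vanishing probability, and on that event the data may be defined arbitrarily. No smallness of $\theta$ is required, so supercritical attraction is covered up to the blow-up time.

For regular kernels, Lacker \cite{Lacker} proved that the relative entropy of $K$ trajectories with respect to independent ones is $O(K^2/N^2)$. Thus any $K=o(N)$ trajectories look independent. Yu and Gao \cite{YG} recently obtained the same order for a planar Coulomb interaction with memory. No such bound can hold for the Keller--Segel system. Two of its particles meet with positive probability \cite[Proposition 4]{FJ}, so the relative entropy is infinite as soon as $K\ge2$. What is known is convergence of the empirical measure along subsequences \cite{FJ,T1} and, on the torus, rates for fixed-time marginals \cite{BJW}. See \cite{FT,T2} for collisions and well-posedness at fixed $N$, and \cite{LL,LY,WZ} for repulsive Coulomb systems. We know of no earlier total variation limit for Keller--Segel trajectories, even with $K=1$.

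On the statistical side, regular mean-field systems are treated in \cite{AHPP,DH,Kasonga}, and in \cite{SKP} when only a few particles are observed. Singular repulsion on the line, with all particles observed, is treated in \cite{AMS}.

We now describe the data. Let $2\le M\le\infty$, $\Delta t=T/M$ and $t_n=n\Delta t$. We observe $X_i^{(n)}=X_i^{t_n}$ for $i\le K$ and $0\le n\le M$, where $M=\infty$ means continuous observation. Both $K$ and $M$ may depend on $N$. Let $P_\theta$ be the law of the data. For any $\theta'$, the system with coupling $\theta'$ and external field $u-\theta'F*\rho$ has the same mean-field limit \eqref{mf}, and we write $P_{\theta'}$ for the law of its data. In particular, $P_0$ is the law of the sampled independent trajectories $Y_1,\dots,Y_K$. Put
\[
L=\min\{N,\log M\},\qquad \Lambda=\frac{K^2L}{N^2},\qquad \ep=\frac{\log^2N}{\sqrt N},\qquad \delta_*=e^{-L/12}.
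\]
Fix a smooth radial probability density $\psi$ supported in $\{\frac12\le|x|\le1\}$, and let $\psi_r=r^{-2}\psi(\cdot/r)$. Our estimator compares the numbers of close pairs at two scales:
\begin{gather*}
\mC(r)=\Delta t\sum_{n=0}^{M-1}\sum_{i<j\le K}\psi_r\big(X_i^{(n)}-X_j^{(n)}\big),\qquad
\widehat\nu=\frac1{4KT}\sum_{i=1}^K\sum_{n=0}^{M-1}\big|X_i^{(n+1)}-X_i^{(n)}\big|^2,\\
\widehat\theta=2\pi\widehat\nu N\,\frac{\log\mC(\delta_*)-\log\mC(\ep)}{\log\delta_*-\log\ep}.
\end{gather*}
For $M=\infty$ the sums are replaced by their limits, and we set $\widehat\theta=0$ when it is undefined. Here $\widehat\nu$ is the estimator of \cite{HLL}, and the quotient is a correlation exponent in the spirit of \cite{GP}. Neither $v$ nor $\rho$ enters these formulas.

\begin{thm}\label{main}
Assume (A1)--(A3), $\theta\ne0$ and $K\le N/\log^6N$. As $N\to\infty$:
\begin{enumerate}[(i)]
\item $\tv(P_\theta,P_0)\to0$ if and only if $\Lambda\to0$.
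\item $\tv(P_\theta,P_0)\to1$ if and only if $\Lambda\to\infty$.
\item If $\Lambda\to\infty$, then $\widehat\theta-\theta=O_\PP(\Lambda^{-1/2})$, and this also holds for $\theta=0$. If moreover $\log M\le N$, the rate is optimal: for every $c\in\RR$,
\[
\limsup\tv\big(P_\theta,P_{\theta+c\Lambda^{-1/2}}\big)<1 .
\]
\end{enumerate}
\end{thm}

Two regimes deserve comment. For continuous observation, the trajectories look independent exactly when $K=o(\sqrt N)$. Theorem \ref{crit} describes the transition. In particular, if $\theta<0$ and $K^2/N\to\lambda\in(0,\infty)$, then
\[
\PP(\text{two tracked particles collide in }[0,T])\longrightarrow1-\exp\Big(-|\theta|\lambda\int_0^T\|\rho_t\|_2^2\,dt\Big),
\]
and one such collision determines $\theta$ exactly.

If instead $M$ is at most polynomial in $N$, then $\Lambda\to0$ for every admissible $K$. Every statistic then behaves as it does for independent particles. For example, the term $\Delta t^{1/2}$ in the error bound of \cite{HLL} improves as follows, with no cut-off.

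\begin{cor}\label{cornu}
Under the assumptions of Theorem \ref{main}, let $M<\infty$ and $\Lambda\to0$. Then $\widehat\nu-\nu=O_\PP((KM)^{-1/2}+M^{-1}\log M)$. If also $K\log^2M/M\to0$, then $\sqrt{KM}(\widehat\nu-\nu)\Rightarrow\mathcal N(0,\nu^2)$.
\end{cor}

For the proof, we split the force on a tracked particle into a far field, a near field due to hidden particles, and a near field due to tracked particles. The far field is deterministic up to $O(\ep)$. The hidden near field is the main difficulty, since it is not square integrable through collisions. We show that it leaves no trace in the data (Theorem \ref{hidden}). To do so, we let two copies of the hidden system act on the tracked particles, and control both with one three-particle Lyapunov function. What remains is an explicit $K$-particle model.

Section 2 contains the mean-field limit and the estimates on the interaction. Section 3 proves Theorem \ref{main} and Corollary \ref{cornu}. Section 4 treats the critical window for continuous observation. We do not treat dimensions $d\ge3$, or the range $K>N/\log^6N$.

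\section{Mean-field limit and estimates on close encounters}
\subsection{Preliminaries}
\textbf{Notations:} Constants $C,c>0$ depend only on $\nu,T,\psi,\rho,u$ and a bound on $|\theta|$. Thus $\theta$ may vary with $N$ in a bounded set. We always take $N$ large and $K\le N/\log^6N$. ``W.h.p.'' means with probability tending to one. We write $\tv(P,Q)=\sup_A|P(A)-Q(A)|$ and often omit the time variable. Sums over pairs exclude $j=i$.

Let $b_i$ be the drift in \eqref{sys} and $\mu_t=N^{-1}\sum_i\delta_{X_i^t}$. Set
\[
\eta=N^{-1/2},\quad m=N\ep^2=\log^4N,\quad r_{ij}=|X_i-X_j|,\quad
w_{ij}=\frac{\one_{r_{ij}\le\ep}}{r_{ij}},\quad q_i=\frac1N\sum_jw_{ij}.
\]
Note that $K\ep^2\to0$. With $\chi(z)=\int_{|x|\le z}\psi$, Newton's theorem gives
\[
F^r:=F*\psi_r=\chi(|\cdot|/r)F,\qquad \psi_r(x)=\frac{\chi'(|x|/r)}{2\pi r|x|}.
\]
We write $H=F-F^\ep$, $H_\delta=F^\delta-F^\ep$ and $E_t=F^\eta*(\mu_t-\rho_t)$.

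Let $\zeta$ be the first time that $r_{ij}+r_{ik}\le e^{-N^3}$ for some distinct $i,j,k$. It precedes the first triple collision. Define
\[
\tau=T\wedge\zeta\wedge\inf\{t:\|E_t\|_\infty\ge\ep\},
\]
except that $\tau=0$ if $\min r_{ij}^0<N^{-2}$. The latter event has probability $O(N^{-2})$. The time $\tau$ is symmetric in the particles.

\begin{lem}\label{basic}
If $\tau>0$ and $t\le\tau$, then
\begin{gather}
\mu_t(B(x,r))\le Cr(r+\ep)\qquad(x\in\RR^2,\ r\ge\eta),\label{mass}\\
b_i=u(X_i)+\frac\theta N\sum_jH(X_i-X_j)+O(\ep).\label{force}
\end{gather}
In particular, a disc of radius $4\ep$ contains at most $Cm$ particles, and $|b_i|\le C(1+q_i)$.
\end{lem}
\begin{proof}
For \eqref{mass}, test $\nabla\cdot E=\psi_\eta*(\mu-\rho)$ against a cut-off that equals $1$ on $B(x,2r)$ and vanishes outside $B(x,3r)$. Next,
\[
F^\ep*(\mu-\rho)=\psi_\ep*E+(F^\ep-F^\ep*\psi_\eta)*(\mu-\rho).
\]
The last kernel is $O(1/\ep)$ and vanishes outside $B(0,2\ep)$, so both terms are $O(\ep)$. Since $H*\rho=O(\ep)$, we obtain \eqref{force}.
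\end{proof}

Apply It\^o's formula to $(r_{ij}^2+\kappa)^{1/2}$ and let $\kappa\downarrow0$, using (A3). With $\hat x_{ij}=(X_i-X_j)/r_{ij}$, this gives
\begin{equation}\label{dist}
dr_{ij}=\Big(\frac{2\nu}{r_{ij}}+\hat x_{ij}\cdot(b_i-b_j)\Big)dt+\sqrt{2\nu}\,\hat x_{ij}\cdot d(B_i-B_j),
\end{equation}
which remains valid through binary collisions.

\subsection{Mean-field limit without cut-off}
We use the mild equation for a mollified empirical measure, as is done for moderately interacting particles in \cite{ORT}.

\begin{proposition}\label{field}
W.h.p., $\sup_{t\le\tau}\|E_t\|_\infty\le C\eta\log^{3/2}N<\ep$.
\end{proposition}
\begin{proof}
Fix $(t,x)$. Let $f_s(y)$ be a component of $(e^{\nu(t-s)\Delta}F^\eta)(x-y)$, and put $\sigma=(\eta^2+t-s)^{1/2}$ and $D(y)=|x-y|+\sigma$. From the explicit forms of $F^\eta$ and of $e^{\nu s\Delta}F=(1-e^{-|\cdot|^2/4\nu s})F$, we have $|\nabla^lf_s|\le CD^{-1-l}$ for $l\le2$. For $s<\tau$, summing \eqref{mass} over dyadic annuli gives
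\begin{equation}\label{annuli}
\langle\mu_s+\rho_s,D^{-2}\rangle\le\frac C\sigma,\qquad
\langle\mu_s+\rho_s,D^{-p}\rangle\le C\sigma^{2-p}\Big(1+\frac\ep\sigma\Big)\quad(p=3,4).
\end{equation}
For $t\le\tau$, It\^o's formula expresses the corresponding component of $E_t(x)$ as
\begin{align*}
&\langle\mu_0-\rho_0,f_0\rangle+\frac{\sqrt{2\nu}}N\sum_i\int_0^{t\wedge\tau}\nabla f_s(X_i)\cdot dB_i
+\int_0^t\langle\mu_s-\rho_s,u\cdot\nabla f_s\rangle\,ds\\
&\qquad+\int_0^t\frac1N\sum_i(b_i-u(X_i))\cdot\nabla f_s(X_i)\,ds=:I_1+I_2+I_3+I_4 .
\end{align*}
We have $|f_0|\le C/\eta$ and $\langle\rho_0,f_0^2\rangle\le C\log N$. By \eqref{annuli}, the quadratic variation of $I_2$ is at most $CN^{-1}(\log N+\ep/\eta)$. Bernstein's inequality and the exponential martingale inequality give $|I_1|+|I_2|\le C\eta\log^{3/2}N$, except with probability $N^{-20}$.

The function $g=u\cdot\nabla f_s$ satisfies $\|\nabla g\|_1\le C/\sigma$ and $|g-g*\psi_\eta|\le C\eta(D^{-3}+D^{-2}\log N)$, by (A2). Since $\langle\mu_s-\rho_s,g*\psi_\eta\rangle=-\int\nabla g\cdot E_s$, we get
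\begin{equation}\label{I3}
|I_3|\le C\int_0^t\sigma^{-1}\|E_s\|_\infty\,ds+C\eta\log N .
\end{equation}
For $I_4$, write $b_i-u(X_i)=\theta E_s(X_i)+O(\eta)+\frac\theta N\sum_j(F-F^\eta)(X_i-X_j)$. After symmetrizing in $(i,j)$, the last sum contributes at most
\[
\frac C{N^2}\int_0^t\sum_{i,j}\one_{r_{ij}\le\eta}D(X_i)^{-3}ds\le C\eta\ep\int_0^t(\sigma^{-1}+\ep\sigma^{-2})\,ds\le C\eta .
\]
Hence $I_4$ also satisfies the bound \eqref{I3}.

Take a union bound over the $O(N^{14})$ points $t\in N^{-4}\mathbb Z\cap[0,T]$, $x\in N^{-2}\mathbb Z^2$ with $|x|\le2N^3$. The field $E_t$ is $CN$-Lipschitz. By symmetrization, $t\mapsto E_t(x)$ has drift $O(N^{3/2})$ and diffusion coefficient $O(N)$. So w.h.p.\ passing from the grid to all $t\le\tau$ and $|x|\le N^3$ costs $O(\eta)$.

Symmetrization also shows that $\sum_i(1+|X_i|^2)^{1/2}$ has drift $O(N)$. Thus w.h.p.\ all particles stay in $B(0,N^2)$ up to time $\tau$. As $\int|y|\rho_t\le C$, we then have $|E_t(x)|\le\eta$ for $|x|\ge N^3$. Altogether, w.h.p.,
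\[
\|E_t\|_\infty\le C\eta\log^{3/2}N+C\int_0^t(t-s)^{-1/2}\|E_s\|_\infty\,ds\qquad(t\le\tau).
\]
The singular Gronwall lemma concludes the proof.
\end{proof}

\subsection{Estimates on pairs and triples}
The first estimate below is a localized form of a computation in \cite{FJ}, which goes back to Osada.

\begin{lem}\label{pairs}
For $0<\delta\le\ep$,
\begin{equation}\label{pair0}
\EE\int_0^\tau r_{12}^{-3/2}\one_{r_{12}\le\delta}\,dt\le C\delta^{1/2}\Big(1+\EE\int_0^\tau\psi_{2\delta}(X_1-X_2)\,dt\Big).
\end{equation}
In particular,
\begin{equation}\label{pair1}
\EE\int_0^\tau w_{12}^{3/2}dt\le C\ep^{1/2},\qquad \EE\int_0^\tau w_{12}\,dt\le C\ep .
\end{equation}
Moreover, if $0<h\le h_0\le\min\{t,N^{-2}\}$, then
\begin{equation}\label{small}
\PP\Big(\tau\ge t,\ \min_{t-h\le s\le t}\min_{i\ne j}r_{ij}^s\le\sqrt h\Big)\le CN^2(h/h_0)^{1/6}.
\end{equation}
\end{lem}
\begin{proof}
Let $\phi(s,r)\ge0$ be smooth, convex and nonincreasing in $r\ge0$, with $|\phi'(s,3\ep)|\le|\phi'(s,\ep)|/N$. We claim that before $\tau$ the drift of $\sum_{i,j}\phi(s,r_{ij})$ is at most
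\begin{equation}\label{compare}
\sum_{i,j}\Big(\partial_s\phi+2\nu\phi''+\frac{3\nu}{2r}\phi'+C|\phi'|\Big)(s,r_{ij}).
\end{equation}
By \eqref{dist} and Lemma \ref{basic}, and because $m/N\to0$, it suffices to show
\[
\sum_{i,j,l}|\phi'(r_{ij})|w_{il}\le Cm\sum_{i,j}|\phi'(r_{ij})|/r_{ij}.
\]
For the terms with $r_{il}\ge r_{ij}$, use $w_{il}\le1/r_{ij}$ and sum over the at most $Cm$ relevant $l$. For the other terms, fix $i,l$ with $r_{il}\le\ep$. The sum of $|\phi'(r_{ij})|$ over $j$ with $r_{ij}>r_{il}$ is at most $Cm|\phi'(r_{il})|+N|\phi'(3\ep)|\le Cm|\phi'(r_{il})|$. This proves the claim.

First take $\phi(r)=\int_r^\infty(1-\chi(z/2\delta))(z+\kappa)^{-1/2}dz$. The summand in \eqref{compare} is at most $-\nu|\phi'|/(4r)+C\delta^{1/2}\psi_{2\delta}$, and $\phi\le C\delta^{1/2}$. Take expectations, use exchangeability and let $\kappa\downarrow0$ to get \eqref{pair0}. For $\delta=\ep$, the expectation on its right side is bounded, by \eqref{mass}. This gives \eqref{pair1}.

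Next take $\phi=\sigma^{-1/3}e^{-z}$, where $z=r/\sigma$, $\sigma^2=2\nu(t-s+h)$ and $t-h_0\le s\le t$. The summand in \eqref{compare} equals
\[
\nu\sigma^{-2}\phi\,\Big(\frac73-z-\frac3{2z}+C\sigma\Big),
\]
which is negative since $z+\frac3{2z}\ge\sqrt6>\frac73$. So the sum, stopped at $\tau$, is a nonnegative supermartingale. It starts below $CN^2h_0^{-1/6}$, and it exceeds $ch^{-1/6}$ on the event in \eqref{small}.
\end{proof}

The three-particle estimate will be applied to two different systems, so we state it for a finite multigraph without loops. Its vertices $p$ carry independent planar Brownian motions $B_p$. Each edge $e$, with endpoints $p,p'$, has a length $r_e\ge0$ satisfying
\begin{equation}\label{edge}
dr_e=\Big(\frac{2\nu}{r_e}+c_e\Big)dt+\sqrt{2\nu}\,\hat x_e\cdot d(B_p-B_{p'}),\qquad
|c_e|\le C\Big(1+\frac1N\sum_{g\text{ meets }e}w_g\Big).
\end{equation}
Here $|\hat x_e|=1$, $w_g=\one_{r_g\le\ep}/r_g$, and the sum includes $g=e$. We assume that each vertex lies on at most $Cm$ edges of length at most $4\ep$.

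A \emph{wedge} is a pair of edges $\{e,f\}$ with exactly one common endpoint. It is \emph{short} if $S:=r_e+r_f\le4\ep$. Put
\[
\varphi(S)=\int_S^\infty\big(1-\chi(z/4\ep)\big)\frac{dz}z,\qquad
W=\sum_{\text{all wedges}}w_ew_f+\frac m\ep\sum_{\text{all edges}}w_g .
\]

\begin{lem}\label{wedge}
Let $\mathcal W$ be a fixed set of wedges, $\mathcal N_t$ the number of short ones in it, and $\Sigma=\sum_{\mathcal W}w_ew_f$. As long as $\Psi=\sum_{\mathcal W}\varphi(r_e+r_f)$ is finite,
\[
\text{drift of }\Psi\le-\frac\nu4\Sigma+C\ep^{-2}\mathcal N+\frac{Cm}NW,\qquad
\frac{d\langle\Psi\rangle}{dt}\le Cm^2(\Sigma+\ep^{-2}\mathcal N).
\]
\end{lem}
\begin{proof}
The two edges of a wedge share only one Brownian motion, so $d\langle S\rangle\le2\nu(1+1+4)\,dt$. If $S\le2\ep$, the part of the drift of $\varphi(S)$ that does not involve $c_e,c_f$ is at most
\[
-\frac{2\nu}S\Big(\frac1{r_e}+\frac1{r_f}\Big)+\frac{6\nu}{S^2}
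\le-\frac{2\nu}{r_er_f}+\frac{6\nu}{4r_er_f}\le-\frac\nu2w_ew_f .
\]
If $2\ep<S\le4\ep$, this part is at most $C\ep^{-2}$, and $w_ew_f=0$.

The remaining part is at most $(|c_e|+|c_f|)/S$, and it vanishes unless the wedge is short. For a short wedge,
\begin{equation}\label{S2}
S^{-2}\le w_ew_f+\ep^{-2}.
\end{equation}
So the constant term in \eqref{edge}, which contributes $C/S\le C\ep/S^2$, is absorbed.

Now let $g$ meet $e$ or $f$. Then $g$ forms a wedge with some $e^*\in\{e,f\}$. Indeed, if $g$ has the same endpoints as one of them, it forms a wedge with the other. We have $w_g/S\le w_g(w_{e^*}+\ep^{-1})$. A given edge belongs to at most $Cm$ short wedges and meets at most $Cm^2$ of them. Hence these terms add up to at most $CmW/N$.

Finally, each $B_p$ drives at most $Cm^2$ short wedges. The Cauchy--Schwarz inequality and \eqref{S2} give the bound on $\langle\Psi\rangle$.
\end{proof}

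From now on, $W$ denotes this quantity for the complete graph on the $N$ particles.

\begin{proposition}\label{triples}
We have $\EE\int_0^\tau W\,dt\le CN^3\ep^2$, and so $\EE\int_0^\tau w_{12}w_{13}\,dt\le C\ep^2$. W.h.p., $\tau=T<\zeta$, and $\min r_{ij}\ge N^{-10}$ at times $0$ and $T$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{wedge} to all wedges, on the event $\{\tau>0\}$. Here $\ep^{-2}\mathcal N\le CNm^2\ep^{-2}=CN^3\ep^2$ and $\Psi_0\le CNm^2\log N$. By \eqref{pair1}, the expected time integral of the second sum in $W$ is at most $CmN^2=CN^3\ep^2$. Absorbing $Cm\Sigma/N$, we find
\[
\EE[\Psi_\tau;\tau>0]+\EE\int_0^\tau W\,dt\le CN^3\ep^2 .
\]
On $\{0<\tau=\zeta\}$ we have $\Psi_\tau\ge N^3/2$, so this event has probability $O(\ep^2)$. Together with Proposition \ref{field}, this gives $\tau=T<\zeta$ w.h.p. For the last claim use \eqref{small} with $t=T$, $h_0=N^{-2}$ and $h=N^{-20}$.
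\end{proof}

We next follow one pair down to exponentially small distances. Let $\gamma=\theta/(2\pi\nu N)$ and $e^{-21N}\le\delta\le\ep$, and define
\[
\phi_\delta(r)=\frac1{2\pi}\int_r^\infty z^{-1-\gamma}\big(\chi(z/\delta)-\chi(z/\ep)\big)dz\ge0 .
\]
On the support of the integrand, $c\le z^{-\gamma}\le C$. Hence $|\phi_\delta'(|x|)|\le C|H_\delta(x)|$ and $\phi_\delta(r)\le C\log(1/r)\one_{r\le\ep}$.

\begin{lem}\label{occupation}
Let $\mM_{ij}=\sqrt{2\nu}\int_0^\tau\phi_\delta'(r_{ij})\,\hat x_{ij}\cdot d(B_i-B_j)$. Then
\begin{equation}\label{ito}
2\nu\int_0^\tau r_{ij}^{-\gamma}(\psi_\delta-\psi_\ep)(X_i-X_j)\,dt=\phi_\delta(r_{ij}^0)-\phi_\delta(r_{ij}^\tau)+\mM_{ij}+\mathcal R_{ij},
\end{equation}
with $\EE|\mathcal R_{ij}|\le C\ep^2\log N$. For $e^{-21N}\le\delta'\le\delta\le\ep$,
\begin{gather}
\EE\int_0^\tau\psi_\delta(X_1-X_2)\,dt\le C,\qquad \EE\int_0^\tau w_{12}\one_{r_{12}\le\delta}\,dt\le C\delta,\label{occ1}\\
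\EE\int_0^\tau|F^{\delta'}-F^\delta|^2(X_1-X_2)\,dt\le C\log(\delta/\delta'),\label{occ2}\\
\EE\int_0^\tau\sum_{i\le K}\Big(\sum_{j\le K}|H_\delta(X_i-X_j)|\Big)^2dt\le CK^2\log(1/\delta).\label{occ3}
\end{gather}
\end{lem}
\begin{proof}
The mutual force of the pair contributes $2\nu\gamma/r_{ij}$ to the drift in \eqref{dist}, and
\[
\phi_\delta''+\frac{1+\gamma}r\phi_\delta'=-r^{-\gamma}(\psi_\delta-\psi_\ep).
\]
This gives \eqref{ito}, where by \eqref{force} and (A2)
\[
|\mathcal R_{ij}|\le C\int_0^\tau w_{ij}\Big(\ep\log N+\frac1N\sum_{l\ne i,j}(w_{il}+w_{jl})\Big)dt .
\]
Its mean is bounded by \eqref{pair1} and Proposition \ref{triples}.

We have $\EE\phi_\delta(r_{12}^0)\le C$ since $\rho_0$ is bounded, and $\EE\int_0^\tau\psi_\ep(X_1-X_2)\,dt\le C$ by \eqref{mass}. Taking expectations in \eqref{ito} gives the first bound in \eqref{occ1}. The second follows from \eqref{pair0}, or from \eqref{pair1} if $\delta>\ep/2$. Since
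\[
|F^{\delta'}-F^\delta|^2\le\frac1{2\pi}\int_{\delta'}^\delta\psi_r\,\frac{dr}r,
\]
we get \eqref{occ2}. Expanding the square in \eqref{occ3} gives the bound $CK^2\log(1/\delta)+CK^3\ep^2$, and $K\ep^2\to0$.
\end{proof}

\subsection{The error estimate on the hidden interaction}
Let $\WW$ be the law of $(X_i^0+\sqrt{2\nu}B_i)_{i\le K}$ on $[0,T]$. The next theorem says that the forces exerted by hidden particles cannot be told apart from the noise.

\begin{thm}\label{hidden}
Let $\beta_i$ and $\omega_{ij}\in[0,w_{ij}]$, for $i,j\le K$, be progressively measurable functionals of $X$. Suppose that before $\tau$
\[
|\beta_i|\le C\Big(\ep+\frac1N\sum_{j>K}w_{ij}+\frac1N\sum_{j\le K}\omega_{ij}\Big),
\qquad\text{and that}\qquad\frac1{N^2}\,\EE\int_0^\tau\sum_{i,j\le K}\omega_{ij}^2\,dt\to0 .
\]
Then $R_i^t=X_i^0+\sqrt{2\nu}B_i^t+\int_0^{t\wedge\tau}\beta_i\,ds$, $i\le K$, satisfies $\tv(\mathrm{Law}(R),\WW)\to0$.
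\end{thm}

We use the second moment method of detection theory \cite{IS}, with the conditionally independent copies of Yamada and Watanabe \cite{YW}. The observation that a drift outside $L^2$ can be undetectable when it starts at a random time goes back to Davis and Monroe \cite{DM}.

\begin{proof}
\emph{Step 1: truncation.} Let
\[
A_t=\int_0^{t\wedge\tau}\Big(\ep\sum_{i\le K}q_i+\frac m{N^3}W+\frac1{N^2}\sum_{i,j\le K}\omega_{ij}^2\Big)ds .
\]
By \eqref{pair1} and Proposition \ref{triples}, $\EE A_T\le C(K+m)\ep^2+o(1)\to0$. Choose $\ell=\ell_N\to0$ such that $A_T<\ell$ w.h.p. Let $\tau_1=\tau\wedge\inf\{t:A_t\ge\ell\}$, and replace $\beta$ by $\beta\one_{t<\tau_1}\one_{|\beta|\le k}$. For this bounded drift we prove
\begin{equation}\label{chi}
\int\Big(\frac{d\,\mathrm{Law}(R)}{d\WW}\Big)^2d\WW\le e^{C(K\ep^2+\ell)},
\end{equation}
with $C$ independent of $k$. This suffices. Indeed, as $k\to\infty$ the truncated processes converge uniformly, almost surely, to a process that equals the original $R$ w.h.p., and $\tv$ is weakly lower semicontinuous.

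\emph{Step 2: two copies.} Work on the canonical space of $(X^{\cdot\wedge\zeta},B)$, with filtration $\mathcal F_t$. By Girsanov's theorem there is a measure $\QQ$, equal to $\PP$ on $\mathcal F_0$, under which $(R-R^0)/\sqrt{2\nu}$ and $B^{\rm hid}=(B_j)_{j>K}$ form an $\mathcal F_t$-Brownian motion. Its density is given by
\[
\frac{d\PP}{d\QQ}=\mathcal L(\beta):=\exp\Big(\frac1{2\nu}\int_0^T\beta\cdot dR-\frac1{4\nu}\int_0^T|\beta|^2dt\Big).
\]
Let $\overline\QQ=\int\QQ(\cdot\,|R)\otimes\QQ(\cdot\,|R)\,\WW(dR)$, and mark the second copy with primes. The left side of \eqref{chi} is $\EE_{\overline\QQ}[\mathcal L(\beta)\mathcal L(\beta')]$.

Under $\QQ$, the increments of $R$ and of $B^{\rm hid}$ after time $s$ are independent of each other and of $\mathcal F_s$. So, given $R$, the later increments of $B^{\rm hid}$ are Brownian and independent of $\mathcal F_s$, and the conditional law on $\mathcal F_s$ depends only on $R|_{[0,s]}$. It follows that $((R-R^0)/\sqrt{2\nu},B^{\rm hid},B'^{\,\rm hid})$ is a Brownian motion under $\overline\QQ$ in the product filtration.

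Define the probability measure $\widetilde\PP=\mathcal L(\beta+\beta')\overline\QQ$. Then
\begin{equation}\label{replica}
\EE_{\overline\QQ}[\mathcal L(\beta)\mathcal L(\beta')]=\widetilde\EE\exp\Big(\frac1{2\nu}\int_0^{\tau_1\wedge\tau_1'}\beta\cdot\beta'\,dt\Big).
\end{equation}
Under $\widetilde\PP$, before $\tau_1\wedge\tau_1'$ and for $i\le K$,
\[
dX_i=(b_i+\beta_i')\,dt+\sqrt{2\nu}\,d\widetilde B_i,\qquad
dX_i'=(b_i'+\beta_i)\,dt+\sqrt{2\nu}\,d\widetilde B_i .
\]
The hidden particles keep their equations, and $\widetilde B$, $B^{\rm hid}$, $B'^{\,\rm hid}$ are independent Brownian motions. We do not need $X_i$ and $X_i'$ to be close.

\emph{Step 3: the Lyapunov function.} Take the complete graphs of the two copies and identify their tracked vertices. Each edge keeps the length it has in its own copy, so a tracked pair gives two parallel edges. Lemma \ref{basic} is a pathwise statement. Hence this multigraph satisfies \eqref{edge} and the degree bound before $\tau_1\wedge\tau_1'$.

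Let $\mathcal W$ be the set of wedges with one edge in each copy, and let $V=N^{-2}\Sigma$. The common vertex of such a wedge is tracked. Therefore $\mathcal N\le CKm^2$ and $N^{-2}\ep^{-2}\mathcal N\le CK\ep^2$. Lemma \ref{wedge} gives, for $\Theta=N^{-2}\Psi$,
\[
\text{drift of }\Theta\le-\frac\nu8V+CK\ep^2+\frac{Cm}{N^3}(W+W'),\qquad
\frac{d\langle\Theta\rangle}{dt}\le\frac{Cm^2}{N^2}(V+K\ep^2).
\]
Now expand the bound on $\sum_i|\beta_i||\beta_i'|$. Every product of two edge weights comes from a wedge in $\mathcal W$, except for the products $\omega_{ij}\omega_{ij}'\le\omega_{ij}^2+\omega_{ij}'^2$ of parallel edges. Thus
\[
|\beta\cdot\beta'|\le C(V+K\ep^2+\dot A+\dot A').
\]
Choose first $C_1$ and then $C_2$ large, independently of $N$ and $k$. Then
\[
\exp\Big(C_1\Theta_t+\frac1{2\nu}\int_0^t|\beta\cdot\beta'|\,ds-C_2(K\ep^2t+A_t+A_t')\Big)
\]
is a supermartingale when stopped at $\tau_1\wedge\tau_1'$ and at the first time that $\Theta\ge n$.

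We may restrict to the initial event $\{\tau_1\wedge\tau_1'>0\}$. There $\Theta_0\le CKm^2N^{-2}\log N\le K\ep^2$, and $A,A'\le\ell$ up to time $\tau_1\wedge\tau_1'$. So $\Theta$ reaches $n$ with probability $O(e^{-C_1n})$. Letting $n\to\infty$ and using $\Theta\ge0$, Fatou's lemma bounds \eqref{replica} by $e^{C(K\ep^2+\ell)}$. This is \eqref{chi}.
\end{proof}

\section{Parameter estimation and the proof of Theorem \ref{main}}
We first bound the information that the data can contain.

\begin{thm}\label{lower}
Let $\log M\le N$, and let $\theta,\theta'$ be bounded sequences. If $(\theta-\theta')^2\Lambda\to0$, then $\tv(P_\theta,P_{\theta'})\to0$. If $(\theta-\theta')^2\Lambda$ is bounded, then $\limsup\tv(P_\theta,P_{\theta'})<1$.
\end{thm}
\begin{proof}
Let $\delta=(MN)^{-20}$ and $\delta'=\delta N^{-3}\ge e^{-21N}$. We compare the data with the closed system
\begin{equation}\label{closed}
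Z_i^t=R_i^t+\int_0^t\Big(u_s(Z_i^s)+\frac\theta N\sum_{j\le K}H_\delta(Z_i^s-Z_j^s)\Big)ds,\qquad i\le K .
\end{equation}
Its vector field is bounded and log-Lipschitz, so the solution is a measurable function of the continuous path $R$. Let $\overline P_\theta$ be the law of the solution when $R$ has law $\WW$.

\emph{Step 1: spreading out the innermost force.} Put $\xi_i=\frac\theta N\sum_{j\le K}(F-F^{\delta'})(X_i-X_j)$. For $t_n\le t<t_{n+1}$ and $t\le\tau$, define
\[
\bar\xi_i^t=\int_{t_n}^t\frac{\xi_i^s}{t_{n+1}-s}\,ds,\qquad Z_i^t=X_i^t-(t_{n+1}-t)\bar\xi_i^t .
\]
Let $\mathcal E$ be the event that $\tau=T$, that $\sum_i\int_0^T|\xi_i|\,dt\le N\delta'$, and that $\xi$ vanishes on every interval $[t_{n+1}-\delta,t_{n+1}]$.

This event holds w.h.p. For the second condition, \eqref{occ1} gives $\EE\sum_i\int_0^\tau|\xi_i|\,dt\le CK^2\delta'/N=o(N\delta')$. For the third, apply \eqref{small} with $h=\delta$ and $h_0=\min\{\Delta t,N^{-2}\}$. The total failure probability is at most $CMN^2(MN)^{-3}$.

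On $\mathcal E$, the process $Z$ is continuous, it agrees with $(X_i)_{i\le K}$ at all observation times, and
\begin{equation}\label{close}
dZ_i=dX_i+(\bar\xi_i-\xi_i)\,dt,\qquad|\bar\xi_i|\le N^{-2},\qquad|Z_i-X_i|\le\delta N^{-2}.
\end{equation}

\emph{Step 2: removing the hidden particles.} Set
\[
\beta_i=b_i-\xi_i+\bar\xi_i-u(Z_i)-\frac\theta N\sum_{j\le K}H_\delta(Z_i-Z_j)
\]
at times when the two inequalities in \eqref{close} hold for all $i$, and $\beta=0$ otherwise. Since $|\nabla H_\delta(x)|\le C|x|^{-2}\one_{\delta/2\le|x|\le\ep}$, those inequalities imply
\begin{equation}\label{HZ}
|H_\delta(Z_i-Z_j)-H_\delta(X_i-X_j)|\le CN^{-2}\big(|H_{\delta'}(X_i-X_j)|+\ep^{-1}\big).
\end{equation}
By \eqref{force}, $\beta$ satisfies the bound in Theorem \ref{hidden} with
\[
\omega_{ij}=\big(|F^{\delta'}-F^\delta|+N^{-2}|H_{\delta'}|\big)(X_i-X_j).
\]
By \eqref{occ2}, $N^{-2}\EE\int_0^\tau\sum\omega_{ij}^2\,dt\le CK^2N^{-2}\log N\to0$. On $\mathcal E$, the process $Z$ solves \eqref{closed} with the $R$ of Theorem \ref{hidden}. Hence its law is within $o(1)$ of $\overline P_\theta$ in total variation, however it is defined off $\mathcal E$. The same holds for $\theta'$, so
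\[
\tv(P_\theta,P_{\theta'})\le\tv(\overline P_\theta,\overline P_{\theta'})+o(1).
\]

\emph{Step 3: the likelihood of the closed system.} Under $\overline P_\theta$ we have $\log(d\overline P_{\theta'}/d\overline P_\theta)=\mM_T-\frac12\langle\mM\rangle_T$, for a continuous martingale $\mM$ with
\[
\langle\mM\rangle_T=\frac{(\theta-\theta')^2}{2\nu}J,\qquad
J=\int_0^T\sum_{i\le K}\Big|\frac1N\sum_{j\le K}H_\delta(Z_i-Z_j)\Big|^2dt .
\]
By \eqref{HZ}, \eqref{occ3} and Step 2, $J=O_\PP(K^2N^{-2}\log(MN))$ under $\overline P_\theta$. Moreover $K^2N^{-2}\log(MN)=\Lambda+o(1)$. So the log-likelihood ratio tends to $0$ in probability in the first case of the theorem, and it is tight in the second. Both claims follow from $1-\tv(\overline P_\theta,\overline P_{\theta'})=\int\min\{1,d\overline P_{\theta'}/d\overline P_\theta\}\,d\overline P_\theta$.
\end{proof}

We turn to the estimator. Let $\mC^c(r)=\int_0^T\sum_{i<j\le K}\psi_r(X_i-X_j)\,dt$ and $\mathcal I=\int_0^T\|\rho_t\|_2^2\,dt>0$.

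\begin{lem}\label{lln}
If $K\ge c\sqrt N$, then for the independent trajectories $\mC^c(\ep)/K^2\to\mathcal I/2$ in probability.
\end{lem}
\begin{proof}
The variable $\int_0^T\psi_\ep(Y_1-Y_2)\,dt$ has mean $\int_0^T\langle\psi_\ep*\rho_t,\rho_t\rangle\,dt\to\mathcal I$. Its conditional mean given $Y_1$ is bounded, and its second moment is at most $C\ep^{-2}$. Hence the variance of $\mC^c(\ep)/K^2$ is at most $C(K^{-1}+K^{-2}\ep^{-2})\to0$.
\end{proof}

\begin{proposition}\label{expansion}
Let $\theta\in\RR$ and $\Lambda\ge c$. Then $\mC(\ep)/K^2\to\mathcal I/2$ in probability, $\widehat\nu-\nu=o_\PP(N^{-1/2})$, and
\begin{equation}\label{exp}
\mC(\delta_*)=(\delta_*/\ep)^\gamma\,\mC(\ep)+K\sqrt L\,\big(\Xi+o_\PP(1)\big),\qquad\EE\Xi=0,\quad\EE\Xi^2\le C .
\end{equation}
\end{proposition}
\begin{proof}
The assumptions imply $K\ge c\sqrt N$ and $L\ge c\log^{12}N$. In particular $\delta_*\le\ep$. By \eqref{pair1}, $\EE\sum_i\int_0^\tau q_i^{3/2}dt\le CN$. H\"older's inequality and the H\"older continuity of Brownian paths then give, w.h.p.,
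\begin{equation}\label{holder}
\int_s^t|b_i|+|X_i^t-X_i^s|\le N(t-s)^{1/3}\qquad\text{for all $i$ and }0\le s\le t\le T.
\end{equation}
Therefore
\begin{equation}\label{riemann}
|\mC(r)-\mC^c(r)|\le CK^2Nr^{-3}M^{-1/3}.
\end{equation}
For $r\ge\delta_*$ this is at most $CN^3e^{-L/12}\to0$.

Apply \eqref{riemann} also with $r=\ep$ on an auxiliary grid of $N^{15}$ steps. It shows that $\mC^c(\ep)/K^2$ is a function of the data on that grid, up to $o_\PP(1)$. For that grid $\tv(P_\theta,P_0)\to0$, by Theorem \ref{lower}. So Lemma \ref{lln} transfers to the interacting system, which proves the first claim.

If $M=\infty$, then $\widehat\nu=\nu$. Otherwise let $\nu_B$ be $\widehat\nu$ computed from the paths $\sqrt{2\nu}B_i$, so that $2KM\nu_B/\nu\sim\chi^2(2KM)$. By \eqref{holder},
\[
\big|\sqrt{\widehat\nu}-\sqrt{\nu_B}\big|^2\le\frac1{4KT}\sum_{i,n}\Big(\int_{t_n}^{t_{n+1}}|b_i|\Big)^2\le CN^2M^{-1/3}.
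\]
As $\log M\ge c\log^{12}N$, the second claim follows.

Finally, sum \eqref{ito} with $\delta=\delta_*$ over $i<j\le K$. By Lemma \ref{basic} and Proposition \ref{triples}, the boundary terms are w.h.p.\ $O(Km\log N)=O(K\log^5N)$. The remainders add up to $O_\PP(K^2\ep^2\log N)$. Replacing $r_{ij}^{-\gamma}$ by $r^{-\gamma}$ on the support of $\psi_r$ costs $O_\PP(K^2/N)$, by \eqref{occ1}. All three errors are $o_\PP(K\sqrt L)$. By \eqref{occ3}, the sum of the $\mM_{ij}$ is centered with variance at most $CK^2L$. Multiplying by $\delta_*^\gamma/(2\nu)\le C$ and using \eqref{riemann} gives \eqref{exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The case $\Lambda\to\infty$.} Here $\sqrt L/K\le\Lambda^{-1/2}\to0$, so \eqref{exp} gives
\[
\log\frac{\mC(\delta_*)}{\mC(\ep)}=\gamma\log\frac{\delta_*}\ep+O_\PP\Big(\frac{\sqrt L}K\Big).
\]
Since $\log(\ep/\delta_*)\sim L/12$ and $\Lambda\le N$, we get $\widehat\theta=\theta+O_\PP(\Lambda^{-1/2})$ for every $\theta\in\RR$. The optimality statement follows from Theorem \ref{lower}. This proves (iii). The test $\{|\widehat\theta|>|\theta|/2\}$ shows that $\tv(P_\theta,P_0)\to1$.

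\emph{The case of bounded $\Lambda$.} We claim that $\limsup\tv(P_\theta,P_0)<1$, and that the distance tends to $0$ if $\Lambda\to0$. Along the $N$ with $\log M\le N$, this is Theorem \ref{lower}. Along the others, $\Lambda=K^2/N$. The distance can only grow if we increase $K$ or observe continuously. So the claim follows from Theorem \ref{crit} below, whose limits are less than $1$ and tend to $0$ with $\lambda$. The proof of that theorem does not use the present one.

\emph{The case $\Lambda\to\Lambda_0\in(0,\infty)$.} By Proposition \ref{expansion},
\[
\frac{\mC(\delta_*)-\mC(\ep)}{K\sqrt L}=c_N+\Xi+o_\PP(1),\qquad
c_N=\frac{\mathcal IK}{2\sqrt L}\big((\delta_*/\ep)^\gamma-1\big).
\]
Under $P_0$ we have $c_N=0$. Under $P_\theta$ we have $|c_N|\asymp K\sqrt L/N\asymp1$. Since $\Xi$ is centered and bounded in $L^2$, the subsequential limit laws of this statistic have mean zero under $P_0$ and nonzero mean under $P_\theta$. Thus $\liminf\tv(P_\theta,P_0)>0$.

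Applying the three cases along subsequences proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cornu}]
By Theorem \ref{main}(i), we may replace $X_i$ by $Y_i$. With $\Delta_nB_i=B_i^{t_{n+1}}-B_i^{t_n}$,
\[
\widehat\nu=\nu_B+O(\Delta t)+\frac{\sqrt{2\nu}}{2KT}\sum_{i,n}\Delta_nB_i\cdot\int_{t_n}^{t_{n+1}}u_s(Y_i^s)\,ds .
\]
Since $u$ is log-Lipschitz, replacing $Y_i^s$ by $Y_i^{t_n}$ changes the last term by $O(\Delta t\log M)$ in $L^1$. It then becomes a sum of martingale differences with total variance $O(\Delta t^2/K)$. The claims follow from $2KM\nu_B/\nu\sim\chi^2(2KM)$.
\end{proof}

\section{Extension to the critical window for continuous observation}
At $K\asymp\sqrt N$ the distance can be computed exactly. Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{crit}
Assume (A1)--(A3), $M=\infty$ and $K^2/N\to\lambda\in(0,\infty)$. Put $a=\frac12|\theta|\lambda\int_0^T\|\rho_t\|_2^2\,dt$.
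\begin{enumerate}[(i)]
\item If $\theta>0$, then
\[
\tv(P_\theta,P_0)\longrightarrow1-3\Phi\big(-\sqrt{a/2}\big)+e^{2a}\Phi\big(-3\sqrt{a/2}\big)\in(0,1).
\]
\item If $\theta<0$, then $\tv(P_\theta,P_0)$ and the probability that two tracked particles collide in $[0,T]$ both converge to $1-e^{-2a}$. If particles $i,j$ first meet at a time $t_*$ before any triple collision, then almost surely
\begin{equation}\label{exact}
\theta=\pi N\lim_{t\uparrow t_*}\frac{\log|X_i^t-X_j^t|}{\int_0^t|X_i^s-X_j^s|^{-2}\,ds}.
\end{equation}
\end{enumerate}
\end{thm}

Formula \eqref{exact} reflects the classical singularity between Bessel laws of different dimensions at the hitting time of zero; see \cite[Chapter XI]{RY} for background.

\begin{proof}
\emph{Step 1: the likelihood.} Let
\[
G(x)=\frac1{2\pi}\int_{|x|}^\infty\big(1-\chi(z/\ep)\big)\frac{dz}z,\qquad
U(y)=\frac1N\sum_{i<j\le K}G(y_i-y_j)\ge0 .
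\]
Away from the origin, $\nabla G=-H$ and $\Delta G=\psi_\ep$. By \eqref{force}, Theorem \ref{hidden} applies to $\beta_i=b_i-u(X_i)+\theta\nabla_iU$ with $\omega=0$. On $\{\tau=T\}$, the tracked particles solve \eqref{closed} with $H$ in place of $H_\delta$. That equation has a unique solution up to its first collision, for every continuous $R$ with distinct starting points.

Consequently, uniformly over Borel sets $\mathcal A$ of collision-free paths,
\begin{equation}\label{lik}
P_\theta(\mathcal A)=\EE_0[\mathcal Z\one_{\mathcal A}]+o(1),\qquad
\mathcal Z=\exp\big(-\operatorname{sgn}(\theta)\mM_T-\tfrac12\langle\mM\rangle_T\big).
\end{equation}
Here $\EE_0$ refers to the independent trajectories, and $\mM_t=\frac{|\theta|}{\sqrt{2\nu}}\int_0^t\nabla U(Y)\cdot dB$. To identify $\mathcal Z$, apply Girsanov's theorem on the paths whose mutual distances stay above $1/n$, and let $n\to\infty$. Independent trajectories have bounded drift and so never collide. Hence
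\begin{equation}\label{two}
\tv(P_\theta,P_0)=1-\EE_0[\mathcal Z\wedge1]+o(1),\qquad
P_\theta(\text{collision})=1-\EE_0\mathcal Z+o(1).
\end{equation}

\emph{Step 2: its limit law.} It\^o's formula gives
\begin{equation}\label{MU}
\mM_t=\frac{|\theta|}{2\nu}\Big(U(Y^t)-U(Y^0)-\int_0^t\sum_{i\le K}\nabla_iU\cdot u(Y_i)\,ds\Big)
-\frac{|\theta|}N\int_0^t\sum_{i<j\le K}\psi_\ep(Y_i-Y_j)\,ds .
\end{equation}
Since $\rho$ is bounded, $U(Y^0)$ and $U(Y^T)$ have mean $O(\ep^2)$, and $\int_0^T\sum_i|\nabla_iU|\,ds$ has mean $O(\ep)$. The last term of \eqref{MU} is nonincreasing in $t$, and by Lemma \ref{lln} its value at $T$ tends to $-a$. As $U\ge0$, we conclude that
\[
\mM_T\to-a,\qquad\inf_{t\le T}\mM_t\to-a\qquad\text{in probability}.
\]
Write $\mM$ as a time change of a standard Brownian motion, and let $T_x$ be the time at which that motion first reaches $-x$. For each fixed $\kappa\in(0,a)$, w.h.p.\ $T_{a-\kappa}\le\langle\mM\rangle_T\le T_{a+\kappa}$. Therefore
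\[
\mathcal Z\Rightarrow\mathcal Z_\infty=\exp\big(\operatorname{sgn}(\theta)a-T_a/2\big).
\]
Recall that $\EE e^{-T_a/2}=e^{-a}$.

\emph{Step 3: repulsion.} Here $\EE\mathcal Z_\infty=1$, so the distance converges to $\EE(\mathcal Z_\infty-1)_+$. This lies in $(0,1)$, since $\mathcal Z_\infty$ is positive and not constant. The first passage formulas for Brownian motion with and without drift are
\[
\EE[e^{a-T_a/2};T_a\le t]=\Phi\Big(\frac{t-a}{\sqrt t}\Big)+e^{2a}\Phi\Big(-\frac{t+a}{\sqrt t}\Big),\qquad
\PP(T_a\le t)=2\Phi\Big(-\frac a{\sqrt t}\Big).
\]
Subtracting them at $t=2a$ gives (i).

\emph{Step 4: attraction.} Now $\mathcal Z_\infty<1$ and $\EE\mathcal Z_\infty=e^{-2a}$, which gives the limit of the distance. For the collision probability we also need $\EE_0\mathcal Z\to e^{-2a}$. By \eqref{MU}, $\mathcal Z\le e^{CD}$ for the path functional
\[
D(y)=U(y^T)+\int_0^T\sum_{i\le K}|\nabla_iU(y^s)|\,ds .
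\]
We have $D\to0$ in probability under $P_0$. The same holds under $P_\theta$. Indeed, the first term is w.h.p.\ $O(Km\log N/N)$ by Proposition \ref{triples}, and the second is $O_\PP(\ep)$ by \eqref{pair1}. Thus \eqref{lik} gives $\EE_0[\mathcal Z;D>1]\to0$, while bounded convergence gives $\EE_0[\mathcal Z;D\le1]\to e^{-2a}$. Now use \eqref{two}.

It remains to prove \eqref{exact}. Let $J_t=\int_0^tr_{ij}^{-2}ds$. For $t<t_*$, \eqref{dist} gives
\[
\log r_{ij}^t=\log r_{ij}^0+\frac\theta{\pi N}J_t+\int_0^t\frac{c_s}{r_{ij}^s}\,ds+\mM_t',\qquad\langle\mM'\rangle_t=4\nu J_t ,
\]
where $c_s$ collects all forces other than the mutual one. The process $c$ is integrable, and it is bounded near $t_*$ because no third particle is at the collision point. So the integral converges as $t\uparrow t_*$, by (A3). Since $\log r_{ij}^t\to-\infty$, we must have $J_t\to\infty$, for otherwise every term would converge. Then $\mM_t'/J_t\to0$ almost surely, and \eqref{exact} follows.
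\end{proof}

\end{document}
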